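\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\O{\Omega}
\def\bz{\bm{\zeta}}
\def\bn{\mathbf{n}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\fB{\mathfrak{B}}
\def\fC{\mathfrak{C}}
\def\fN{\mathfrak{N}}
\def\fK{\mathfrak{K}}
\def\asip{a^{\rm sip}}
\def\aar{a^{\rm ar}}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}

\title[$V$-Cycle DG-MG for Elliptic Optimal Control]{Convergence and Failure of the $V$-Cycle for Discontinuous Galerkin Discretizations of an Elliptic Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the multigrid methods of S.~Liu for discontinuous Galerkin discretizations of an elliptic optimal control problem, whose smoothers contain a block-diagonal preconditioner. We prove that on every Lipschitz polygon or polyhedron the $V$-cycle with sufficiently many pre- and post-smoothing steps is a contraction in the energy norm, uniformly in the level and in the regularization parameter, provided that the preconditioners on consecutive levels are compatible. We verify compatibility for the exact preconditioner and for an inner $V$-cycle with sufficiently many smoothing steps. For the $W$-cycle, spectral equivalence of the preconditioner is enough. For the $V$-cycle it is not. In a model case, for any fixed positive numbers of smoothing steps, there are preconditioners arbitrarily close to the exact one for which the error operators are unbounded.
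\end{abstract}

\maketitle

\section{Introduction}

Let $\O\subset\mathbb R^n$ ($n=2,3$) be a bounded Lipschitz polygon or polyhedron, not necessarily convex. Given $y_d\in L_2(\O)$ and $\beta>0$, we seek the minimizer $(\bar y,\bar u)\in H^1_0(\O)\times L_2(\O)$ of
\begin{equation}
\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2\quad\text{subject to}\quad a(y,v)=(u,v)\quad\forall v\in H^1_0(\O).
\end{equation}
Here $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L_2(\O)$, and
\[
a(y,v)=(\nabla y,\nabla v)+(\bz\cdot\nabla y+\gamma y,v),
\]
where $\bz\in[W^{1,\infty}(\O)]^n$, $\gamma\in L_\infty(\O)$ and $\gamma-\frac12\nabla\cdot\bz\ge0$.

Let $\bar p=-\beta\bar u$ be the adjoint state \cite{Tro}. With the scaling $p=\beta^{-1/4}\bar p$, $y=\beta^{1/4}\bar y$ of \cite{BLS,Liu}, the optimality system reads
\begin{equation}\label{eq:sp}
\begin{aligned}
\beta^{\frac12}a(q,p)-(y,q)&=-\beta^{\frac14}(y_d,q)&&\forall q\in H^1_0(\O),\\
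-(p,z)-\beta^{\frac12}a(y,z)&=0&&\forall z\in H^1_0(\O).
\end{aligned}
\end{equation}

Brenner, Liu and Sung \cite{BLS} constructed multigrid methods for conforming discretizations of such systems, with smoothers of the type introduced in \cite{BLiS,BOS}. Liu \cite{Liu} carried them over to a discontinuous Galerkin (DG) method. The main result \cite[Theorem 6.4]{Liu} concerns linear elements on convex domains. It states that the $W$-cycle with $m$ pre- and $m$ post-smoothing steps has contraction number $O(m^{-1})$ in the energy norm, uniformly in the level and in $\beta$, once $m$ is large. The $V$-cycle and nonconvex domains are treated in \cite{Liu} by experiments only, and \cite{BLS} names both as directions for further work.

Robust $W$-cycle estimates for other smoothers, in other norms, are given in \cite{SSZ} and, under partial regularity, in \cite{TZ}. Preconditioners for convection-dominated state equations are studied in \cite{LS}. For symmetric positive definite (SPD) problems with non-inherited forms, the $V$-cycle was analyzed by Brenner \cite{B04} and Brenner and Zhao \cite{BZ}. Wong \cite{Wong} showed that it can diverge for cell-centred schemes.

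In this paper we keep the algorithms of \cite{Liu}, allow any fixed polynomial degree, and prove the following. Below, $\alpha\in(\frac12,1]$ is the index of elliptic regularity of $\O$, and $m_1,m_2$ are the numbers of pre- and post-smoothing steps.
\begin{itemize}
\item[1.] If the preconditioners satisfy a compatibility condition and $m_1,m_2$ are large enough, the $V$-cycle has contraction number $O((m_1m_2)^{-\alpha/2})$, uniformly in the level and in $\beta$ (Theorem~\ref{thm:V}). The same holds for the $F$-cycle.
\item[2.] The exact preconditioner is compatible. So is the inner $V$-cycle used in practice, if it has sufficiently many smoothing steps (Theorem~\ref{thm:inner}).
\item[3.] With enough smoothing steps, the $W$-cycle obeys the same bound for every spectrally equivalent preconditioner (Theorem~\ref{thm:W}).
\item[4.] The $V$-cycle does not. In a model case, preconditioners within a factor $1\pm\epsilon$ of the exact one make its error operators unbounded, however large the fixed numbers $m_1,m_2$ are (Theorem~\ref{thm:counter}).
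\end{itemize}
The constants depend on $\bz$ and $\gamma$ only through the quantity $\Theta$ in \eqref{eq:Theta}. Hence strong convection is allowed when $\beta$ is correspondingly small.

The $V$-cycle proof is an induction in a norm that depends on the smoother, an idea that goes back to Braess and Hackbusch \cite{BH}. As in \cite{B04,BZ}, inner and outer cycles require estimates across levels in a scale of fractional norms. We build the norm from resolvents of the operator behind the smoother, because these can be compared on consecutive levels although the forms are neither inherited nor definite. The counterexample imitates the accumulation of correctors in reiterated homogenization \cite{BLP}.

Sections \ref{sec:cont} and \ref{sec:disc} treat the continuous and the discrete problem, and Section \ref{sec:mg} describes the algorithms. Section \ref{sec:sa} contains the smoothing and approximation properties, Section \ref{sec:conv} the convergence theorems and Section \ref{sec:counter} the counterexample. Section \ref{sec:concl} lists what remains open. One technical proof is deferred to Appendix \ref{app}.

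We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ for $A\lesssim B\lesssim A$. Constants may depend on $\O$, $\alpha$, the initial mesh and the shape regularity, the degree, the penalty parameter, an upper bound for $\Theta$, and the constants in the stated hypotheses. Outside Section \ref{sec:counter}, they do not depend on the level, $\beta$, $m_1$ or $m_2$.

\section{Continuous Problem}\label{sec:cont}

The bilinear form of \eqref{eq:sp} is
\begin{equation}\label{eq:B}
\cB((p,y),(q,z))=\beta^{\frac12}a(q,p)-(y,q)-(p,z)-\beta^{\frac12}a(y,z).
\end{equation}
We measure the lower order terms by
\begin{equation}\label{eq:Theta}
\Theta=\min(\beta,1)^{\frac14}\|\bz\|_{L_\infty}+\min(\beta,1)^{\frac12}\big(\|\gamma\|_{L_\infty}+\|\nabla\cdot\bz\|_{L_\infty}\big).
\end{equation}
For fixed $\bz$ and $\gamma$, this is bounded uniformly in $\beta$.

Regularity is needed only for the Laplacian. There is $\alpha\in(\frac12,1]$ such that
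\begin{equation}\label{eq:reg}
\|u\|_{H^{1+\alpha}(\O)}\lesssim\|\Delta u\|_{H^{\alpha-1}(\O)}\qquad\text{if }u\in H^1_0(\O),\ \Delta u\in L_2(\O);
\end{equation}
see \cite{Dauge,Grisvard}. On convex domains $\alpha=1$. On a polygon whose largest angle is $\omega>\pi$, any $\alpha\in(\frac12,\pi/\omega)$ will do.

\section{Discrete Problem}\label{sec:disc}

Let $\cT_0,\cT_1,\dots$ be conforming, uniformly shape regular simplicial meshes. Each arises from the previous one by splitting every simplex into $2^n$ simplices of equal volume, and the elements of $\cT_k$ have diameter $\approx h_k=2^{-k}h_0$. Fix $r\ge1$. Let $V_k$ be the space of discontinuous piecewise polynomials of degree at most $r$ on $\cT_k$, and let $V_k^c\subset V_k\cap H^1_0(\O)$ be the conforming $P_1$ space.

\subsection{Discontinuous Galerkin methods}
We use the standard jumps $[v]$ and averages $\{v\}$ on faces $e$ of diameter $h_e$, with $[v]=\{v\}=v$ on $\partial\O$. Put $a_k=\asip_k+\aar_k$, where
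\begin{align*}
\asip_k(v,w)&=\sum_T(\nabla v,\nabla w)_T-\sum_e\Big((\{\partial_{\bn}v\},[w])_e+(\{\partial_{\bn}w\},[v])_e-\frac{\sigma}{h_e}([v],[w])_e\Big),\\
\aar_k(v,w)&=\sum_T(\bz\cdot\nabla v+\gamma v,w)_T-\sum_{e\not\subset\partial\O}(\bz\cdot\bn[v],\{w\})_e-\int_{\partial\O}\min(\bz\cdot\bn,0)vw\,ds.
\end{align*}
This is the scheme of \cite{Liu}, with the inflow boundary taken pointwise. The two agree if $\bz\cdot\bn$ does not change sign within a boundary face. The form $\cB_k$ is \eqref{eq:B} with $a_k$ in place of $a$.

Let $\|v\|_{1,k}^2=\sum_T\|\nabla v\|_{L_2(T)}^2+\sum_eh_e^{-1}\|[v]\|^2_{L_2(e)}$. For a sufficiently large penalty $\sigma$, which we fix, it is standard \cite{ABCM,B03} that
\begin{equation}
\asip_k(v,v)\approx\|v\|_{1,k}^2,\qquad\|v\|\lesssim\|v\|_{1,k}\lesssim h_k^{-1}\|v\|\qquad\forall v\in V_k.
\end{equation}
Also $\|v\|_{1,k}\approx\|v\|_{1,k-1}$ on $V_{k-1}$. Nodal averaging \cite{KP} followed by quasi-interpolation \cite{BS} gives a linear map $\Pi:V_k\to V^c_{k-1}$ with
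\begin{equation}\label{eq:Pi}
\|v-\Pi v\|+h_k\|\Pi v\|_{1,k}\lesssim h_k\|v\|_{1,k}.
\end{equation}
Integration by parts and trace inequalities give $\aar_k(v,v)\ge0$ and
\begin{equation}\label{eq:ar}
|\aar_k(v,w)|+|\aar_k(w,v)|\lesssim\big(\|\bz\|_{L_\infty}\|v\|_{1,k}+(\|\gamma\|_{L_\infty}+\|\nabla\cdot\bz\|_{L_\infty})\|v\|\big)\|w\|.
\end{equation}

\begin{remark}
The penalty term grows under refinement, so $\cB_k\ne\cB_{k-1}$ on $V_{k-1}\times V_{k-1}$. We therefore do not use the projection identities of \cite[Lemma 5.2]{Liu}.
\end{remark}

\subsection{Mesh-dependent norms}
Let $(\cdot,\cdot)_k$ be an inner product on $V_k$ with $(v,v)_k\approx\|v\|^2$ and
\begin{equation}\label{eq:ip}
|(v,w)_k-(v,w)_{k-1}|\lesssim h_k^2\|v\|_{1,k-1}\|w\|_{1,k-1}\qquad\forall v,w\in V_{k-1}.
\end{equation}
The $L_2$ inner product qualifies. For $r=1$, so does the nodal inner product $h_k^n\sum_T\sum_x v|_T(x)w|_T(x)$ of \cite{Liu}, where $x$ runs over the vertices of $T$. Indeed, on each element of $\cT_{k-1}$ the two inner products are the same multiple of quadrature rules that are exact for $P_1$.

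Inner products, norms and operators on $V_k$ are extended componentwise to $V_k\times V_k$. Define $A_k$ and $\fB_k$ by
\[
(A_kv,w)_k=\beta^{\frac12}\asip_k(v,w)+(v,w),\qquad(\fB_kU,Z)_k=\cB_k(U,Z),
\]
and put $\tn{v}_{s,k}=(A_k^sv,v)_k^{1/2}$ for $s\in\mathbb R$. Then $\tn{v}_{1,k}^2\approx\beta^{1/2}\|v\|_{1,k}^2+\|v\|^2$, so $\tn{\cdot}_{1,k}$ is the energy norm of \cite{Liu}, up to uniform equivalence.

Let $\rho_k=\beta^{-1/2}h_k^2$. The spectrum of $A_k$ lies between constant multiples of $1+\beta^{1/2}$ and $1+\rho_k^{-1}$. Let $k_*$ be the largest $k$ with $\rho_k>1$, or $0$ if there is none. We call the levels $1\le k\le k_*$ \emph{coarse} and the levels $k>k_*$ \emph{fine}. On coarse levels all the norms $\tn{\cdot}_{s,k}$ with $|s|\le2$ are uniformly equivalent. For fine $k$ and $j\in\{k-1,k\}$ we have
\begin{equation}\label{eq:inv}
\tn{v}_{s,j}\lesssim\rho_k^{-(s-s')/2}\tn{v}_{s',j}\qquad(-2\le s'\le s\le2).
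\end{equation}

\begin{lemma}\label{lem:stab}
The form $\cB_k$ is uniformly bounded and inf-sup stable with respect to $\tn{\cdot}_{1,k}$ on $W\times W$, for every subspace $W\subset V_k$. Moreover
\begin{equation}\label{eq:dreg}
\tn{\fB_k^{-1}F}_{1+s,k}+\tn{\fB_k^{-t}F}_{1+s,k}\lesssim\tn{F}_{s-1,k}\qquad(0\le s\le1).
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{BLS,Liu}, stability follows from
\[
\cB_k((p,y),(p-y,-y-p))=\beta^{\frac12}a_k(p,p)+\beta^{\frac12}a_k(y,y)+\|p\|^2+\|y\|^2.
\]
Write $\fB_k=\operatorname{diag}(A_k,-A_k)+\fK_k$ and $b=1+\beta^{1/2}$. By \eqref{eq:ar} and \eqref{eq:Theta}, $\tn{\fK_kU}_{0,k}\lesssim b^{1/2}\tn{U}_{1,k}$, and likewise for $\fK_k^t$. Since $A_k\gtrsim b$, this gives boundedness. For $U=\fB_k^{-1}F$ it also gives
\[
\tn{\fK_kU}_{s-1,k}\lesssim b^{s/2}\tn{U}_{1,k}\lesssim b^{s/2}\tn{F}_{-1,k}\lesssim\tn{F}_{s-1,k}.
\]
Now $\tn{U}_{1+s,k}=\tn{F-\fK_kU}_{s-1,k}$ proves \eqref{eq:dreg} for $\fB_k$. The transpose is treated in the same way.
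\end{proof}

The next estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:jackson}
Let $k$ be fine, $j\in\{k-1,k\}$ and $v\in V_j$. Then
\[
\inf_{w\in V^c_{k-1}}\tn{v-w}_{1,j}\lesssim\rho_k^{\alpha/2}\tn{v}_{1+\alpha,j}.
\]
\end{lemma}

\section{Multigrid Methods}\label{sec:mg}

\subsection{Set-Up}
When $k$ is clear, $I:V_{k-1}\to V_k$ denotes the natural injection and $Q:V_k\to V_{k-1}$ the $(\cdot,\cdot)_k$-orthogonal projection. Their adjoints with respect to $(\cdot,\cdot)_k$ and $(\cdot,\cdot)_{k-1}$ are $I^*$ and $Q^*$. Note that $I^*Q^*=Id$.

Both $I$ and $Q$ are uniformly bounded in the norms of index $0$ and $1$. For $Q$ this follows from $Qv=\Pi v+Q(v-\Pi v)$ and \eqref{eq:Pi}. By interpolation and duality,
\begin{equation}\label{eq:transfer}
\begin{gathered}
I,\ Q\text{ are uniformly bounded in }\tn{\cdot}_s\text{ for }0\le s\le1,\\
I^*,\ Q^*\text{ are uniformly bounded in }\tn{\cdot}_s\text{ for }-1\le s\le0.
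\end{gathered}
\end{equation}
For a family of operators $Y_k$ on $V_k$ or on $V_k\times V_k$ we write
\[
\delta_kY=Y_k-IY_{k-1}I^*.
\]
Thus $\delta_kY^{-1}=Y_k^{-1}-IY_{k-1}^{-1}I^*$. We call the family \emph{$\kappa$-consistent} if on all fine levels
\begin{equation}\label{eq:consistent}
|(\delta_kYf,g)_k|\lesssim\rho_k^\kappa\tn{f}_{\kappa-1,k}\tn{g}_{\kappa-1,k}.
\end{equation}
By \eqref{eq:inv}, this property passes from $\kappa$ to every smaller nonnegative exponent. For symmetric $Y_k$ it suffices to check it for $g=f$.

\subsection{A Block-Diagonal Preconditioner}
Let $L_k$ ($k\ge0$) be SPD on $V_k$, and let $\fC_k(p,y)=(L_kp,L_ky)$. The family $L_k$ is \emph{admissible} if
\[
(L_kv,v)_k\approx\tn{v}_{1,k}^2.
\]
This is the only requirement in \cite{Liu}. An admissible family is \emph{compatible} if, for some $\kappa\in(0,\alpha]$,
\begin{equation}\label{eq:compat}
\tn{L_kv}_{\kappa-1,k}\lesssim\tn{v}_{1+\kappa,k}\quad\text{and}\quad L_k^{-1}\text{ is $\kappa$-consistent}.
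\end{equation}
The exponent $\kappa$ may be arbitrarily small. With $\kappa=0$, condition \eqref{eq:compat} would hold for every admissible family.

For admissible $L_k$, Lemma \ref{lem:stab} shows that the SPD operator $\fN_k=\fB_k^t\fC_k^{-1}\fB_k$ is spectrally equivalent to $A_k$. Whenever an SPD operator $N_k$ is spectrally equivalent to $A_k$, interpolation gives
\begin{equation}\label{eq:heinz}
(N_k^sv,v)_k\approx\tn{v}^2_{s,k}\qquad(|s|\le1).
\end{equation}
For such $N_k$, damping factors $\lambda_k>0$ are always chosen so that
\begin{equation}\label{eq:damp}
\begin{aligned}
&\lambda_k\approx\rho_k\quad\text{and}\quad\lambda_kN_k\le Id&&\text{on fine levels},\\
&\operatorname{spec}(Id-\lambda_kN_k)\subset[-\tau,\tau]&&\text{on coarse levels},
\end{aligned}
\end{equation}
with a fixed $\tau\in(0,1)$. The choice \cite[(4.22)]{Liu} has these properties for $N_k=\fN_k$.

\subsection{The algorithms}
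A cycle for $\fB_kU=F$ is a direct solve if $k=0$. For $k\ge1$ it has three stages.

\smallskip\noindent{\em Pre-Smoothing}\quad Apply $U\leftarrow U+\lambda_k\fC_k^{-1}\fB_k^t(F-\fB_kU)$ a total of $m_1$ times.

\smallskip\noindent{\em Coarse Grid Correction}\quad Starting from zero, apply one or more cycles in succession to $\fB_{k-1}U'=I^*(F-\fB_kU)$. Then set $U\leftarrow U+IU'$.

\smallskip\noindent{\em Post-Smoothing}\quad Apply $U\leftarrow U+\lambda_k\fB_k^t\fC_k^{-1}(F-\fB_kU)$ a total of $m_2$ times.

\smallskip
One recursive call on every level gives the $V$-cycle, and two give the $W$-cycle. The $F$-cycle is also of this form. We denote the error propagation operator by $E_k$, and its operator norm with respect to $\tn{\cdot}_{1,k}$ by $\|E_k\|$.

The rotation $J(p,y)=(y,-p)$ commutes with $\fC_k$, $I$ and $I^*$, and it satisfies $J^t\fB_kJ=-\fB_k^t$. Hence $\fB_k\fC_k^{-1}\fB_k^t=J\fN_kJ^t$. Put
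\[
R_k=Id-\lambda_k\fN_k.
\]
A post-smoothing step multiplies the error by $R_k$, and a pre-smoothing step multiplies it by $\fB_k^{-1}JR_kJ^t\fB_k$. Therefore $X_k=E_k\fB_k^{-1}J$ satisfies $X_0=0$ and
\begin{equation}\label{eq:rec}
X_k=R_k^{m_2}(D_k+IX'_{k-1}I^*)R_k^{m_1},\qquad D_k=(\delta_k\fB^{-1})J.
\end{equation}
For the $V$-cycle, $X'_{k-1}=X_{k-1}$. In general
\begin{equation}\label{eq:prod}
X'_{k-1}=X^{(1)}(J^t\fB_{k-1}X^{(2)})\cdots(J^t\fB_{k-1}X^{(l)}),
\end{equation}
where the $X^{(i)}$ belong to the cycles called on level $k-1$. By Lemma \ref{lem:stab}, $\|E_k\|$ is equivalent to the norm of $X_k$ as a map from $\tn{\cdot}_{-1,k}$ to $\tn{\cdot}_{1,k}$.

\section{Smoothing and Approximation Properties}\label{sec:sa}

\subsection{Approximation Properties}

\begin{lemma}\label{lem:approx}
The families $\fB_k^{-1}$ and $A_k^{-1}$ are $\alpha$-consistent.
\end{lemma}

\begin{proof}
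Let $k$ be fine and $F,G\in V_k\times V_k$. For $j\in\{k-1,k\}$ define $U_j,Z_j\in V_j\times V_j$ by
\[
\cB_j(U_j,W)=(F,W)_k,\qquad\cB_j(W,Z_j)=(G,W)_k\qquad\forall W\in V_j\times V_j.
\]
Let $U^c,Z^c$ solve the same problems in $V^c_{k-1}\times V^c_{k-1}$. On that space both forms equal $\cB$. So $U^c$ and $Z^c$ are Galerkin approximations of $U_j$ and $Z_j$ for both values of $j$, and
\[
(G,U_j-U^c)_k=\cB_j(U_j-U^c,Z_j-Z^c).
\]
Quasi-optimality, Lemmas \ref{lem:stab} and \ref{lem:jackson}, and \eqref{eq:transfer} give
\[
\tn{U_j-U^c}_{1,j}\lesssim\rho_k^{\alpha/2}\tn{U_j}_{1+\alpha,j}\lesssim\rho_k^{\alpha/2}\tn{F}_{\alpha-1,k},
\]
and similarly for $Z_j-Z^c$. Since $\delta_k\fB^{-1}F=U_k-U_{k-1}$, the first claim follows. The proof for $A_k$ is the same.
\end{proof}

\begin{lemma}\label{lem:N}
If $L_k$ is compatible with exponent $\kappa$, then $\fN_k^{-1}$ is $\kappa$-consistent.
\end{lemma}

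\begin{proof}
Since $\fN_k^{-1}=\fB_k^{-1}\fC_k\fB_k^{-t}$ and $I^*$ is onto,
\begin{align*}
(\fN_k^{-1}F,F)_k&=\max_W\ \big[2(\fB_k^{-t}F,W)_k-(\fC_k^{-1}W,W)_k\big],\\
(I\fN_{k-1}^{-1}I^*F,F)_k&=\max_W\ \big[2(I\fB_{k-1}^{-t}I^*F,W)_k-(I\fC_{k-1}^{-1}I^*W,W)_k\big],
\end{align*}
where $W$ runs over $V_k\times V_k$. The maxima are attained at $\fC_k\fB_k^{-t}F$ and at $Q^*\fC_{k-1}\fB_{k-1}^{-t}I^*F$, respectively. By \eqref{eq:dreg}, \eqref{eq:transfer} and \eqref{eq:compat}, both maximizers satisfy $\tn{W}_{\kappa-1,k}\lesssim\tn{F}_{\kappa-1,k}$.

At any such $W$ the two functionals differ by at most $C\rho_k^\kappa\tn{F}^2_{\kappa-1,k}$, by Lemma \ref{lem:approx} and \eqref{eq:compat}. Hence so do the maxima.
\end{proof}

The next results will be applied both to $\fN_k$ and to $A_k$. We therefore assume:
\begin{itemize}
\item[(N)] $N_k$ is SPD and spectrally equivalent to $A_k$, the family $N_k^{-1}$ is $\kappa$-consistent for some $\kappa\in(0,\alpha]$, and $R_k=Id-\lambda_kN_k$ with $\lambda_k$ as in \eqref{eq:damp}.
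\end{itemize}
Set $\theta=\kappa/3$. For $t>0$ let
\[
G_k(t)=N_k^{-1}(Id+tN_k)^{-1}=N_k^{-1}-(N_k+t^{-1})^{-1}.
\]

\begin{lemma}\label{lem:res}
Assume {\rm(N)}. On fine levels, for all $t>0$,
\[
|(\delta_kG(t)f,f)_k|\lesssim\rho_k^{2\theta}t^{-\theta}\tn{f}^2_{\theta-1,k}.
\]
\end{lemma}

\begin{proof}
Put $\mu=1/t$ and
\[
u=(N_k+\mu)^{-1}f,\quad u'=(N_{k-1}+\mu)^{-1}I^*f,\quad g=f-\mu u,\quad g'=f-\mu Q^*u'.
\]
Then $u=N_k^{-1}g$ and $u'=N_{k-1}^{-1}I^*g'$, so that
\begin{align*}
(f,u)_k&=(g',N_k^{-1}g)_k+\mu(u',Qu)_{k-1},\\
(f,Iu')_k&=(g,IN_{k-1}^{-1}I^*g')_k+\mu(u',Qu)_k.
\end{align*}
With $e=\mu[(u',Qu)_{k-1}-(u',Qu)_k]$ we obtain
\begin{equation}\label{eq:resid}
(\delta_kG(t)f,f)_k=(\delta_kN^{-1}(f-g),f)_k+(\delta_kN^{-1}g,f-g')_k-e.
\end{equation}

For $x>0$ we have $\mu x(x+\mu)^{-2}\le\mu(x+\mu)^{-1}\le(\mu/x)^\theta$. Together with $\kappa=3\theta$, \eqref{eq:heinz}, \eqref{eq:transfer} and \eqref{eq:inv}, this gives
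\begin{align*}
\tn{f-g}_{\kappa-1,k}+\tn{f-g'}_{\kappa-1,k}&\lesssim\mu^\theta\tn{f}_{\theta-1,k},\\
\tn{g}_{\kappa-1,k}\lesssim\tn{f}_{\kappa-1,k}&\lesssim\rho_k^{-\theta}\tn{f}_{\theta-1,k}.
\end{align*}
By $\kappa$-consistency, the first two terms in \eqref{eq:resid} obey the asserted bound. Finally, by \eqref{eq:ip} and the same tools,
\[
|e|\lesssim\rho_k\mu\tn{u'}_{1,k-1}\tn{u}_{1,k}\lesssim\rho_k\mu^\theta\tn{f}^2_{-\theta,k}\lesssim\rho_k^{2\theta}\mu^\theta\tn{f}^2_{\theta-1,k}.\qedhere
\]
\end{proof}

\subsection{A Smoothing Property Across Levels}
Let $m\ge1$, $|\xi|\le\theta/2$ and $t_k=m\rho_k$. Let $w_i=1-2^{-\theta(i+1)}$ for $i\ge-1$, so that $w_{-1}=0$. Define
\begin{equation}\label{eq:Phi}
\Phi_k=\sum_{i\ge0}w_i(4^it_k)^\xi\big[G_k(4^it_k)-G_k(4^{i+1}t_k)\big],\qquad\|f\|^2_{k;m,\xi}=(\Phi_kf,f)_k.
\end{equation}
Equivalently, $\Phi_k=t_k^\xi N_k^{-1}\omega(t_kN_k)$, where
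\[
\omega(y)=\sum_{i\ge0}w_i4^{\xi i}d(4^iy),\qquad d(y)=\frac1{1+y}-\frac1{1+4y}\approx\min(y,y^{-1}).
\]
We have
\begin{equation}\label{eq:omega}
\min(y^{-\xi},y^{-1})\lesssim\omega(y)\lesssim y^{-\xi}.
\end{equation}
The upper bound comes from summing two geometric series. For the lower bound, keep the term $i=0$ if $y\ge1$, and the term with $1\le4^iy<4$ if $y<1$. In particular
\begin{equation}\label{eq:upper}
\|f\|^2_{k;m,\xi}\lesssim(N_k^{-1-\xi}f,f)_k.
\end{equation}

\begin{lemma}\label{lem:smooth}
Assume {\rm(N)}. There are $c>0$ and $m_0$ such that, for $m\ge m_0$, $|\xi|\le\theta/2$ and fine $k$,
\begin{equation}\label{eq:key}
\|I^*R_k^mf\|^2_{k-1;m,\xi}+c(m\rho_k)^{\alpha+\xi}\tn{R_k^mf}^2_{\alpha-1,k}\le\|f\|^2_{k;m,\xi}.
\end{equation}
\end{lemma}

\begin{proof}
Since $t_{k-1}=4t_k$, the operator $\Phi_{k-1}$ is given by \eqref{eq:Phi} with $w_{i-1}$ in place of $w_i$ and $G_{k-1}$ in place of $G_k$. Apply Lemma \ref{lem:res} to each term. The errors are summable because $\xi-\theta\le-\theta/2$, and their sum is at most $Ct_k^{\xi-\theta}\rho_k^{2\theta}\tn{f}^2_{\theta-1,k}$. By \eqref{eq:heinz},
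\[
I\Phi_{k-1}I^*\le t_k^\xi N_k^{-1}\big[\tilde\omega(t_kN_k)+Cm^{-2\theta}(t_kN_k)^\theta\big],
\]
where $\tilde\omega(y)=\sum_{i\ge0}w_{i-1}4^{\xi i}d(4^iy)$.

Now $(w_i-w_{i-1})4^{\xi i}\gtrsim4^{-\theta i}$. Keeping one term as before, we find
\begin{equation}\label{eq:gain}
\omega(y)-\tilde\omega(y)\gtrsim\min(y^\theta,y^{-1}).
\end{equation}
If $x$ is an eigenvalue of $N_k$ and $y=t_kx$, then $(1-\lambda_kx)^{2m}\le e^{-c_0y}$ by \eqref{eq:damp}, with a constant $c_0>0$. In view of \eqref{eq:heinz}, it therefore suffices to find $c'>0$ and $m_0$ with
\[
e^{-c_0y}\big[\tilde\omega(y)+Cm^{-2\theta}y^\theta+c'y^\alpha\big]\le\omega(y)\qquad(y>0,\ m\ge m_0).
\]
Since $\theta\le\alpha$, we have $e^{-c_0y}(y^\theta+y^\alpha)\lesssim\min(y^\theta,y^{-1})$. So \eqref{eq:gain} gives the inequality for small $c'$ and large $m_0$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

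\subsection{Convergence of the $W$-Cycle Algorithm}

\begin{theorem}\label{thm:W}
Let $L_k$ be admissible, and put $M=\max(1,m_1)\max(1,m_2)$. There is $m_*$, independent of $k$ and $\beta$, such that for $M\ge m_*$ the $W$-cycle satisfies
\[
\|E_k\|\lesssim\tau^{m_1+m_2}\quad(1\le k\le k_*),\qquad\|E_k\|\lesssim M^{-\alpha/2}\quad(k>k_*).
\]
\end{theorem}

\begin{proof}
On fine levels, the spectral theorem, \eqref{eq:damp} and \eqref{eq:heinz} give
\[
\tn{R_k^mF}_{-1,k}\lesssim\tn{F}_{-1,k},\qquad\tn{R_k^mF}_{\alpha-1,k}\lesssim(\max(1,m)\rho_k)^{-\alpha/2}\tn{F}_{-1,k}.
\]
By \eqref{eq:rec}, \eqref{eq:prod} and Lemma \ref{lem:approx}, we get $\|E_k\|\le CM^{-\alpha/2}+C\|E_{k-1}\|^2$. On coarse levels we get $\|E_k\|\le C\tau^{m_1+m_2}(1+\|E_{k-1}\|^2)$. Since $E_0=0$ and $\tau^{m_1+m_2}\lesssim M^{-\alpha/2}$, both bounds follow by induction when $M$ is large.
\end{proof}

For $\alpha=r=1$ this is \cite[Theorem 6.4]{Liu}. The proof relies on the square $\|E_{k-1}\|^2$, which the $V$-cycle lacks.

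\subsection{Convergence of the $V$-Cycle Algorithm}

\begin{lemma}\label{lem:V}
Assume {\rm(N)}. Let $D_k$ be uniformly bounded in $L_2$ on coarse levels, and suppose that on fine levels
\[
|(D_kf,g)_k|\lesssim\rho_k^\alpha\tn{f}_{\alpha-1,k}\tn{g}_{\alpha-1,k}.
\]
Let $X_0=0$ and $X_k=R_k^{m_2}(D_k+IX_{k-1}I^*)R_k^{m_1}$. There are constants $C_\sharp$, $C_\flat$ and $m_*$ such that, for $m_1,m_2\ge m_*$ and $|\xi|\le\theta/2$,
\begin{alignat}{2}
\tn{X_kf}_{0,k}&\le C_\sharp\tau^{m_1+m_2}\tn{f}_{0,k}&\qquad&(k\le k_*),\label{eq:Vc}\\
|(X_kf,g)_k|&\le\eta\,\|f\|_{k;m_1,\xi}\,\|g\|_{k;m_2,-\xi}&&(k\ge k_*),\label{eq:Vf}
\end{alignat}
where $\eta=C_\flat\,m_1^{-(\alpha+\xi)/2}m_2^{-(\alpha-\xi)/2}$.
\end{lemma}

\begin{proof}
On coarse levels, the norms $x_k$ of $X_k$ with respect to $\tn{\cdot}_{0,k}$ satisfy $x_k\le C\tau^{m_1+m_2}(1+x_{k-1})$. This gives \eqref{eq:Vc} for large $m_*$.

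If $k_*=0$, then \eqref{eq:Vf} is trivial for $k=k_*$. Otherwise $1<\rho_{k_*}\le4$, and \eqref{eq:omega} gives $\|f\|_{k_*;m,\pm\xi}\gtrsim m^{-1}\|f\|$. Since $\tau^{m_1+m_2}$ decays faster than any power of $m_1m_2$, estimate \eqref{eq:Vc} implies \eqref{eq:Vf} for $k=k_*$ if $C_\flat$ is large.

Let $k>k_*$ and assume \eqref{eq:Vf} on level $k-1$. Put $f'=R_k^{m_1}f$, $g'=R_k^{m_2}g$ and, with $c$ from Lemma \ref{lem:smooth},
\[
b_1=c^{\frac12}(m_1\rho_k)^{\frac{\alpha+\xi}2}\tn{f'}_{\alpha-1,k},\qquad b_2=c^{\frac12}(m_2\rho_k)^{\frac{\alpha-\xi}2}\tn{g'}_{\alpha-1,k}.
\]
If $C_\flat$ is large, independently of $k$, then $|(D_kf',g')_k|\le\eta b_1b_2$. Hence
\[
|(X_kf,g)_k|\le\eta\big(b_1b_2+\|I^*f'\|_{k-1;m_1,\xi}\|I^*g'\|_{k-1;m_2,-\xi}\big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:key}, the bracket is at most $\|f\|_{k;m_1,\xi}\|g\|_{k;m_2,-\xi}$.
\end{proof}

We can now prove the main result.

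\begin{theorem}\label{thm:V}
Let $\O$ be a bounded Lipschitz polygon or polyhedron, let $\alpha$ be as in \eqref{eq:reg}, and let $L_k$ be compatible. There is $m_*$, independent of $k$ and $\beta$, such that for $m_1,m_2\ge m_*$ the $V$-cycle satisfies
\begin{equation}\label{eq:main}
\|E_k\|\lesssim\tau^{m_1+m_2}\quad(1\le k\le k_*),\qquad\|E_k\|\lesssim(m_1m_2)^{-\alpha/2}\quad(k>k_*).
\end{equation}
The same bounds hold for every other cycle of Section \ref{sec:mg}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:N}, $N_k=\fN_k$ satisfies (N). By Lemmas \ref{lem:stab} and \ref{lem:approx}, the operators $D_k$ of \eqref{eq:rec} satisfy the hypotheses of Lemma \ref{lem:V}. Take $\xi=0$ there. By \eqref{eq:upper} and \eqref{eq:heinz}, we have $\|f\|_{k;m,0}\lesssim\tn{f}_{-1,k}$. This proves \eqref{eq:main} for the $V$-cycle.

For other cycles, note that $X_{k-1}$ enters the proof of Lemma \ref{lem:V} only through the bounds \eqref{eq:Vc} and \eqref{eq:Vf}. Suppose that the operators $X^{(i)}$ in \eqref{eq:prod} satisfy \eqref{eq:Vf} with $\xi=0$. Then
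\[
\|J^t\fB_{k-1}X^{(i)}f\|_{k-1;m_1,0}\lesssim\tn{X^{(i)}f}_{1,k-1}\lesssim\eta\|f\|_{k-1;m_1,0}.
\]
For large $m_*$, the factors $J^t\fB_{k-1}X^{(i)}$ thus have norm at most $1$, and $X'_{k-1}$ satisfies \eqref{eq:Vf} as well. The same reasoning applies to \eqref{eq:Vc}. So the induction goes through unchanged.
\end{proof}

\subsection{Compatible Preconditioners}
In the computations of \cite{Liu}, $L_k^{-1}f$ is the output of a symmetric $V$-cycle for $A_kv=f$ with zero initial guess. Consider this inner cycle with $\nu$ pre- and $\nu$ post-smoothing steps of Richardson type. Its smoother is $\hat R_k=Id-\hat\lambda_kA_k$, where $\hat\lambda_k$ satisfies \eqref{eq:damp} for $N_k=A_k$. Then
\begin{equation}\label{eq:inner}
L_k^{-1}=A_k^{-1}-\hat X_k,\qquad\hat X_0=0,\qquad\hat X_k=\hat R_k^\nu(\delta_kA^{-1}+I\hat X_{k-1}I^*)\hat R_k^\nu.
\end{equation}

\begin{theorem}\label{thm:inner}
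The exact preconditioner $L_k=A_k$ is compatible. There is $\nu_*$, independent of $k$ and $\beta$, such that \eqref{eq:inner} defines a compatible family for every fixed $\nu\ge\nu_*$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:approx}. The same lemma shows that $N_k=A_k$ satisfies (N) with exponent $\alpha$, and that Lemma \ref{lem:V} applies to $\hat X_k$. With $\kappa=\alpha/6$ and \eqref{eq:upper} we obtain, for large $\nu$ and all $k$,
\begin{equation}\label{eq:Xhat}
|(\hat X_kf,g)_k|\lesssim\nu^{-\alpha}\tn{f}_{-1-\xi,k}\tn{g}_{\xi-1,k}\qquad(|\xi|\le\kappa).
\end{equation}
So for $\nu\ge\nu_*$ the operator $A_k\hat X_k$ has norm at most $\frac12$ in both $\tn{\cdot}_{-1,k}$ and $\tn{\cdot}_{\kappa-1,k}$. Since $\hat X_k$ is symmetric and $L_k=(Id-A_k\hat X_k)^{-1}A_k$, the family $L_k$ is admissible and satisfies the first condition in \eqref{eq:compat}.

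It remains to show that $\hat X_k$ is $\kappa$-consistent. Let $k$ be fine. From $A_{k-1}^{-1}I^*=Q(A_k^{-1}-\delta_kA^{-1})$, Lemma \ref{lem:approx}, \eqref{eq:transfer} and \eqref{eq:inv} we get
\[
\tn{I^*f}_{-1-\kappa,k-1}\lesssim\tn{f}_{-1-\kappa,k}+\rho_k^\kappa\tn{f}_{\kappa-1,k}\lesssim\tn{f}_{-1-\kappa,k}.
\]
Hence $Z=I\hat X_{k-1}I^*$ satisfies \eqref{eq:Xhat} on level $k$ for $\xi=\pm\kappa$. Now write
\[
\delta_k\hat X=\hat R_k^\nu(\delta_kA^{-1})\hat R_k^\nu+\hat R_k^\nu Z(\hat R_k^\nu-Id)+(\hat R_k^\nu-Id)Z.
\]
The first term satisfies \eqref{eq:consistent} by Lemma \ref{lem:approx}. The other two satisfy it because $1-(1-\hat\lambda_kx)^\nu\le(\nu\hat\lambda_kx)^\kappa$ on the spectrum of $A_k$, so that
\[
\tn{(\hat R_k^\nu-Id)f}_{-1-\kappa,k}\lesssim(\nu\rho_k)^\kappa\tn{f}_{\kappa-1,k}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:main}
Theorems \ref{thm:V} and \ref{thm:inner} have the following consequences.
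\begin{itemize}
\item[1.] For fixed, sufficiently large $\nu$, $m_1$ and $m_2$, the outer $V$-cycle with the inner $V$-cycle as preconditioner is a contraction, uniformly in $k$ and $\beta$. One cycle costs $O(\dim V_k)$ operations.
\item[2.] For $m_1=m_2=m$, the bound is $O(m^{-1})$ on convex domains, which is the $W$-cycle rate of \cite{Liu}. On the L-shaped domain it is $O(m^{-\alpha})$ for every $\alpha<\frac23$. The exponent $\kappa$ affects only the constants.
\item[3.] Consider the state equation $-\varepsilon\Delta y+\bz\cdot\nabla y+\gamma y=u$ with $\varepsilon\le1$. Dividing by $\varepsilon$ replaces $(\beta,\bz,\gamma)$ by $(\beta\varepsilon^2,\bz/\varepsilon,\gamma/\varepsilon)$. Then $\Theta$ stays bounded if $\beta\le\varepsilon^2$. In this range the estimates are also uniform in $\varepsilon$, with no condition on the mesh P\'eclet numbers.
\end{itemize}
\end{remark}

\section{A Counterexample}\label{sec:counter}

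We show that ``compatible'' cannot be replaced by ``admissible'' in Theorem \ref{thm:V}. Take
\[
\O=(0,1)^2,\quad r=1,\quad\beta=\gamma=1,\quad\bz=0,\quad h_0\le1,
\]
with the $L_2$ inner product on every level and with refinement by joining edge midpoints. Refinement doubles the penalty term of $v\in V_{k-1}$ and leaves the other terms unchanged. For sufficiently large $\sigma$, which we assume, it follows that
\begin{equation}\label{eq:three}
\tn{v}_{1,k}^2\le3\tn{v}^2_{1,k-1}\qquad\forall v\in V_{k-1}.
\end{equation}
Here $\fB_k$ is symmetric and commutes with every function of $A_k$, and $\fB_k^2=A_k^2+Id$. For $L_k=A_k$ we have $\fN_k=A_k+A_k^{-1}$. Fix damping factors $\lambda_k\approx\rho_k$ with $4\lambda_kA_k\le Id$.

\begin{theorem}\label{thm:counter}
In this setting, for all $\epsilon\in(0,1)$ and $m_1,m_2\ge1$, there are SPD operators $L_k$ with
\begin{equation}\label{eq:class}
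(1-\epsilon)A_k^{-1}\le L_k^{-1}\le(1+\epsilon)A_k^{-1}\qquad\forall k
\end{equation}
for which the $V$-cycle has $\sup_k\|E_k\|=\infty$.
\end{theorem}

\begin{proof}
All families below satisfy \eqref{eq:class}, so that $0<R_k\le Id$. Constants may depend on $\epsilon$, $m_1$, $m_2$, and on the functions $f,\phi$ fixed in Step 2. They do not depend on the family, the level, or the parameter $\Lambda$ of Step 3. We regard all operators as acting on $L_2(\O)^2$ through the $L_2$ projections $Q_k$ onto $V_k^2$. In this proof $\|\cdot\|$ is the $L_2$ norm or the corresponding operator norm, except in $\|E_k\|$.

\smallskip\noindent{\em Step 1: a limit operator.}
For $m\in\{m_1,m_2\}$ put $P^m_{j,j}=Q_j$ and $P^m_{j,K}=P^m_{j,K-1}R_K^mQ_K$ for $K>j$. These operators have norm at most $1$, and \eqref{eq:rec} gives
\[
X_K=\sum_{j=1}^K(P^{m_2}_{j,K})^*R_j^{m_2}D_jR_j^{m_1}P^{m_1}_{j,K}.
\]
Lemma \ref{lem:approx} with $\alpha=1$ gives $\|D_j\|\lesssim\rho_j$, and hence $\|X_K\|\lesssim1$.

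For $v\in V_l^2$ and $K\ge l$, the spectral theorem and \eqref{eq:three} give
\begin{equation}\label{eq:move}
\|(R_K^m-Id)v\|\lesssim\rho_K^{1/2}\tn{v}_{1,K}\le(\sqrt3/2)^{K-l}\rho_l^{1/2}\tn{v}_{1,l}.
\end{equation}
By telescoping and density, $P^m_{j,K}$ converges strongly as $K\to\infty$ to an operator $P_j^m$, and
\begin{equation}\label{eq:Pj}
\|P_j^mv-v\|\lesssim\rho_j^{1/2}\tn{v}_{1,j}\qquad\forall v\in V_j^2.
\end{equation}
Consequently $X_K$ converges weakly to an operator $X_\infty$. For each $k$,
\begin{equation}\label{eq:split}
X_\infty=(P_k^{m_2})^*X_kP_k^{m_1}+(\text{terms independent of }L_1,\dots,L_k).
\end{equation}
The operators $P_k^m$ do not depend on $L_1,\dots,L_k$ either. The analogous formula holds for $X_K$ with $K\ge k$.

\smallskip\noindent{\em Step 2: the limit can be made nonzero.}
Let $L_k=A_k$ for $k\ge2$. For $0\ne v_1\in V_1^2$ put $v_K=R_K^mv_{K-1}$, which is nonzero. Since $R_K$ is a positive decreasing function of $A_K$, it does not increase the quotient $\tn{v}_{1,K}/\|v\|$. By \eqref{eq:three} and \eqref{eq:move},
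\[
\|v_{K+1}-v_K\|\lesssim(\sqrt3/2)^K\|v_K\|.
\]
So $v_K$ tends to a nonzero limit, which equals $(P_1^m)^*v_1$. Thus $(P_1^m)^*$ is injective on $V_1^2$, and $P_1^m$ maps onto $V_1^2$.

Next, $D_1\ne0$, because $\fB_1^{-1}$ is invertible and $I\fB_0^{-1}I^*$ is not. In an eigenbasis of $A_1$, the choices $L_1^{-1}=A_1^{-1}$ and $L_1^{-1}=(1-\epsilon)A_1^{-1}$ multiply each entry of $D_1$ by different positive numbers. They therefore give different $X_1$ and, by \eqref{eq:split}, different $X_\infty$. We start from a choice with $X_\infty\ne0$. By density we can fix $f,\phi\in(V_l^c)^2$, for some $l$, with $(X_\infty f,\phi)=3$.

\smallskip\noindent{\em Step 3: one perturbation.}
Call a family \emph{eventually exact} if $L_k=A_k$ for all large $k$. We may assume that $\sup_k\|E_k\|<\infty$ for each such family, since otherwise we are done. We claim that there is $c_1>0$ with the following property.

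Let a family be eventually exact, with $(X_\infty f,\phi)\ge2$, and let $k$ be large enough. Then $L_k$ alone can be changed so that the new operators $\tilde X_K$ satisfy
\begin{equation}\label{eq:claim}
\|\tilde X_K-X_K\|\lesssim\rho_k^{1/2}\quad(K\le\infty),\qquad|(\tilde X_\infty f,\psi_k)|\ge c_1\rho_k^{1/2}.
\end{equation}
Here $\psi_k\in V_k^2$ is a unit eigenvector of $A_k$ with eigenvalue $\approx\rho_k^{-1}$.

To prove this, put $Z=D_k+X_{k-1}$ and $w=Zf$. Then $\|Z\|\lesssim1$, and $(w,\phi)\ge\frac32$ for large $k$. Let $P$ be the spectral projection of $A_k$ for the interval $[1,x_0]$. We have $\|\phi-P\phi\|\le x_0^{-1/2}\tn{\phi}_{1,k}$, and $\tn{\phi}_{1,k}$ does not depend on $k$. Fixing a large constant $x_0$, we get $(Pw,\phi)\ge1$ and hence $\|\fB_kPw\|\gtrsim1$. Let $z$ be the component of $\fB_kPw$ with the larger norm, let $\mathbf e\in\mathbb R^2$ be the corresponding coordinate vector, and put $a=z/\|z\|$.

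By the min-max principle, \eqref{eq:Pi} and the approximation properties of the spaces $V_i^c$, the $j$-th eigenvalue of $A_k$ is $\approx j$. So for a large $\Lambda$ and all large $k$, there is a unit eigenvector $b\in V_k$ with eigenvalue $x\approx(\Lambda\rho_k)^{-1}$ and $x>x_0$. Define
\[
L_\pm^{-1}v=A_k^{-1}v\pm\epsilon(x_0x)^{-\frac12}\big[(v,a)b+(v,b)a\big].
\]
These operators satisfy \eqref{eq:class}, because
\[
2(x_0x)^{-\frac12}|(v,a)(v,b)|\le\tn{Pv}_{-1,k}^2+x^{-1}(v,b)^2\le\tn{v}_{-1,k}^2.
\]

Let $\fN_\pm$, $R_\pm$ and $X_K^\pm$ be the resulting operators. Put $\Gamma=\fN_+-\fN_-$ and $\psi_k=\fB_k(b\mathbf e)/\|\fB_k(b\mathbf e)\|$. Then $A_k\psi_k=x\psi_k$ and $\fB_k\psi_k=(1+x^2)^{1/2}b\mathbf e$. Hence
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\lesssim x^{\frac12},\qquad(\Gamma w,\psi_k)=2\epsilon(x_0x)^{-\frac12}(1+x^2)^{\frac12}\|z\|\gtrsim x^{\frac12}.
\end{equation}

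The space $(\operatorname{ran}P\oplus\operatorname{span}b)^2$ is invariant under $\fN_\pm$ and contains the range of the symmetric operator $\Gamma$. On this space $\lambda_k\fN_\pm$ has norm $\lesssim\Lambda^{-1}$. With $\varrho=\lambda_kx^{1/2}\approx(\rho_k/\Lambda)^{1/2}$ we obtain
\begin{equation}\label{eq:diff}
R_+^m-R_-^m=-\lambda_k\sum_{i=0}^{m-1}R_+^i\Gamma R_-^{m-1-i}=-m\lambda_k\Gamma+O(\varrho\Lambda^{-1}).
\end{equation}
Similarly $\|R_\pm^m-R_k^m\|\lesssim\varrho$, which gives the first estimate in \eqref{eq:claim} for both signs.

By \eqref{eq:split},
\begin{align*}
((X^+_\infty-X^-_\infty)f,\psi_k)={}&\big((R_+^{m_2}-R_-^{m_2})ZR_+^{m_1}P_k^{m_1}f,\ P_k^{m_2}\psi_k\big)\\
&+\big((R_+^{m_1}-R_-^{m_1})P_k^{m_1}f,\ Z^*R_-^{m_2}P_k^{m_2}\psi_k\big).
\end{align*}
By \eqref{eq:move} and \eqref{eq:Pj}, we have $R_+^{m_1}P_k^{m_1}f=f+O(\rho_k^{1/2})$. Likewise, both $P_k^{m_2}\psi_k$ and $R_-^{m_2}P_k^{m_2}\psi_k$ equal $\psi_k+O(\Lambda^{-1/2})$. Moreover
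\[
\|Z^*\psi_k\|\lesssim(1+\|E_{k-1}\|)\tn{\psi_k}_{-1,k}=(1+\|E_{k-1}\|)x^{-\frac12},
\]
which tends to zero as $k\to\infty$ with $\Lambda$ fixed. So \eqref{eq:diff} yields
\[
((X^+_\infty-X^-_\infty)f,\psi_k)=-m_2\lambda_k(\Gamma w,\psi_k)+\varrho\,\big(O(\Lambda^{-\frac12})+o(1)\big).
\]
Fix $\Lambda$ large, independently of the family. By \eqref{eq:Gamma}, the modulus of the left-hand side is then $\gtrsim\rho_k^{1/2}$ for all large $k$. One of the two signs therefore satisfies \eqref{eq:claim}.

\smallskip\noindent{\em Step 4: infinitely many perturbations.}
Apply Step 3 successively on levels $k_1<k_2<\cdots$. By the first estimate in \eqref{eq:claim}, we can let these levels increase so fast that $(X_\infty f,\phi)\ge2$ at every stage, and that the final family satisfies
\begin{equation}\label{eq:final}
|(X_\infty f,\psi_{k_i})|\ge\tfrac12c_1\rho_{k_i}^{1/2}\qquad\forall i.
\end{equation}

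Suppose that $\sup_K\|E_K\|<\infty$ for this family. Then $\tn{X_Kf}_{1,K}$ is bounded, and \eqref{eq:Pi} shows that the weak limit $X_\infty f$ belongs to $H^1_0(\O)^2$.

On the other hand, $\rho_{k_i}^{-1/2}\psi_{k_i}$ tends weakly to zero in $H^{-1}(\O)^2$. It is bounded there, since $\|\psi_k\|_{H^{-1}}\lesssim\tn{\psi_k}_{-1,k}\approx\rho_k^{1/2}$. For $\chi\in C_c^\infty(\O)^2$, consistency of the interior penalty method gives $\|A_kQ_k\chi\|\lesssim\|\chi\|_{H^2}$, and so
\[
(\psi_k,\chi)=x^{-1}(\psi_k,A_kQ_k\chi)=O(\rho_k).
\]
This weak convergence contradicts \eqref{eq:final}.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

With enough smoothing steps, the $W$-cycle of \cite{Liu} converges robustly on Lipschitz polygons and polyhedra for every admissible preconditioner. The $V$-cycle obeys the same bound for compatible preconditioners, and Theorem \ref{thm:counter} shows that some condition beyond admissibility is needed.

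Three limitations remain. First, the thresholds $m_*$ and $\nu_*$ are not explicit, so we have not shown that the value $\nu=4$ used in \cite{Liu} is covered. Second, Theorem \ref{thm:counter} concerns the energy norm of $E_k$ and says nothing about its spectral radius. Third, convection-dominated problems are covered only as long as $\Theta$ stays bounded.

\appendix
\section{A Proof of Lemma \ref{lem:jackson}}\label{app}

\begin{proof}
Define $\varphi\in V_j$ by $(\varphi,z)=\asip_j(v,z)$ for all $z\in V_j$, and put $f=A_jv$. Since $\beta^{1/2}(\varphi,z)=(f,z)_j-(v,z)$, we have $\|\varphi\|\lesssim\beta^{-1/2}\tn{f}_{0,j}$. The $L_2$ projection onto $V_j$ is bounded from $H^1_0(\O)$ to $\|\cdot\|_{1,j}$, so
\[
\|\varphi\|_{H^{-1}}\lesssim\|v\|_{1,j}\lesssim\beta^{-\frac14}\tn{f}_{-1,j}.
\]
Interpolating the linear map $f\mapsto\varphi$ and using \eqref{eq:inv}, we find
\begin{equation}\label{eq:A1}
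h_k^\alpha\|\varphi\|_{H^{\alpha-1}}+h_k\|\varphi\|\lesssim\beta^{-\frac14}\rho_k^{\alpha/2}\tn{v}_{1+\alpha,j}.
\end{equation}

Let $u\in H^1_0(\O)$ solve $-\Delta u=\varphi$, and let $u^c\in V^c_{k-1}$ be its Galerkin approximation. By \eqref{eq:reg}, $|u-u^c|_{H^1}\lesssim h_k^\alpha\|\varphi\|_{H^{\alpha-1}}$.

We compare $v$ with $u^c$ as in the medius analysis of Gudi \cite{Gudi}. For $z\in V_j$ put $z'=z-\Pi z$. Galerkin orthogonality and elementwise integration by parts give
\[
\asip_j(v-u^c,z)=\asip_j(v-u^c,z')=(\varphi,z')-\sum_{e\not\subset\partial\O}([\partial_{\bn}u^c],\{z'\})_e.
\]
The efficiency estimate for the residual error estimator \cite{Verf} states that
\[
\sum_{e\not\subset\partial\O}h_e\|[\partial_{\bn}u^c]\|^2_{L_2(e)}\lesssim|u-u^c|_{H^1}^2+h_k^2\|\varphi\|^2.
\]
Take $z=v-u^c$. By coercivity, the trace inequality, \eqref{eq:Pi} and \eqref{eq:A1},
\[
\|v-u^c\|_{1,j}\lesssim|u-u^c|_{H^1}+h_k\|\varphi\|\lesssim\beta^{-\frac14}\rho_k^{\alpha/2}\tn{v}_{1+\alpha,j}.
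\]
Finally let $w=u^c+\Pi(v-u^c)$. By \eqref{eq:Pi} and $h_k^2\le\beta^{1/2}$,
\[
\tn{v-w}_{1,j}^2\lesssim(\beta^{\frac12}+h_k^2)\|v-u^c\|_{1,j}^2\lesssim\rho_k^\alpha\tn{v}^2_{1+\alpha,j}.\qedhere
\]
\end{proof}

\end{document}
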